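# FINITE WIDTH REGULARIZES ANCHOR-MATCHED TANH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anchor matching builds a weight prior that agrees with a Gaussian process (GP) at $M$ inputs and is otherwise as close as possible to a base prior. We study what this prior does at other inputs, for tanh networks of width $W$ with standard Gaussian weights and fixed input dimension $d$. For one hidden layer, polynomially separated anchors, and a polynomially conditioned Gaussian target, we prove that finite width acts as a ridge penalty $W^{-1/2}$. Up to factors and additive terms polynomial in $M$, the size of the output at any input equals the norm of the kernel ridge weights there. We then consider Matérn targets on a grid with $m$ cells per side. At every depth, the infinite-width prior diverges between the anchors as $m\to\infty$. If the target smoothness exceeds $(d+1)/2$, however, the finite-width prior converges uniformly to the GP for $M^C\le W\le\exp(m^c)$. For such targets and one hidden layer, the transition from convergence to divergence occurs at $\log W\asymp(m\log m)^{2/5}$. The agreement ends at the boundary of the grid: with one hidden layer and sufficiently large polynomial width, outputs reach $W^{1/4-\varepsilon}$ at a vanishing distance outside it.

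## 1 INTRODUCTION

A GP is a convenient way to describe the functions that a Bayesian neural network (BNN) should expect. Function-space methods impose this description at finitely many inputs (Flam-Shepherd et al., 2017; Sun et al., 2019; Tran et al., 2022). Anonymous (2027) identified the least informative way to do so. Let $T(w)$ collect the outputs at $M$ *anchors*, let $\nu_0$ be its law under the base prior $p_0$, and let $\gamma$ be the GP law at the anchors. Among priors under which $T\sim\gamma$, the closest to $p_0$ in KL divergence is the *lift*

$$\pi(dw)=\frac{d\gamma}{d\nu_0}\big(T(w)\big)\,p_0(dw)=\int p_0(dw\mid T=z)\,\gamma(dz).\tag{1}$$

That work shows that the lift exists for tanh networks with $W\ge M$, and ends by asking about growing anchor sets. The construction is useful only if the GP's behavior extends to inputs that are not anchors. By (1), this depends on $p_0(\cdot\mid T=z)$, the law of a finite random network conditioned to interpolate.

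The usual approach replaces the network by its infinite-width GP limit. Here that approach predicts failure. Interpolation with the limiting tanh kernel suffers from Runge's phenomenon, so refining a grid of anchors drives the variance between them to infinity (Proposition 2).

We show that finite networks behave differently, even at superpolynomial widths. A finite network can fit a rough component of $z$ by changing roughly $\sqrt W$ of its neurons, at a cost of roughly $\sqrt W$ nats. It therefore need not use kernel eigenvalues far below $W^{-1/2}$. For one hidden layer, Theorem 1 turns this picture into a two-sided comparison with kernel ridge regression.

The remaining results concern grids and Matérn targets. For sufficiently smooth targets, Theorem 2 proves uniform convergence to the GP at every depth, from polynomial up to stretched-exponential widths. The limits of many anchors and large width thus do not commute. For one hidden layer, Theorem 3 locates the critical value of $\log W$ up to constants. Theorem 4 shows that the same networks take values of nearly $W^{1/4}$ just outside the grid, and that bounded reweighting needs a range of nearly $\sqrt W$ to match the target.

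## 2 Methodology

We define the networks and targets (Section 2.1) and the ridge weights that govern the lift (Section 2.2). We then reduce noiseless conditioning in a one-hidden-layer network to a convex problem (Section 2.3).

### 2.1 Setup

The network has $L$ hidden layers of width $W$:

$$\psi^1(x)=Ux+c^1,\qquad \phi^\ell=\tanh\psi^\ell,\qquad \psi^{\ell+1}=W^{-1/2}V^{\ell+1}\phi^\ell+c^{\ell+1},\qquad f_w=W^{-1/2}v^\top\phi^L.$$

Under $p_0$, all parameters are independent standard Gaussians. For an anchor set $A$, write $g(A)\in\mathbb R^M$ for the values of a function $g$, so that $T(w)=f_w(A)$. When $W\ge M$, the anchor features have full rank almost surely (Anonymous, 2027, Corollary A1). Then $\nu_0$ is a mixture of nondegenerate Gaussians and (1) is well defined. We also write $\nu_0$ and $\gamma$ for the densities.

**Assumption 1.** For a fixed $b>0$, the $M\ge2$ anchors lie in the unit ball of $\mathbb R^d$ and are $M^{-b}$-separated. The target $\gamma$ is Gaussian, with mean of norm at most $M^b$ and covariance eigenvalues in $[M^{-b},M^b]$.

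The *grid setting* is the following special case. The domain is $\mathcal X=[0,d^{-1/2}]^d$, and $A=h\{0,\dots,m\}^d$ with $h=d^{-1/2}/m$, so $M=(m+1)^d$. The target is the law of $F(A)$ for a fixed centered Matérn process $F$ of smoothness $\alpha>0$. Its covariance has least eigenvalue at least $ch^{2\alpha}$ (Wendland, 2005, Chapter 12), so Assumption 1 holds. We couple the network to the GP by drawing $F$ and then $w\sim p_0(\cdot\mid T=F(A))$.

In this setting, $W$ may depend on $m$, and *with high probability* means with probability tending to one as $m\to\infty$. Positive constants $c,C$ may change between occurrences. They depend only on fixed quantities such as $d$, $L$, $b$, and the Matérn parameters.

### 2.2 Ridge weights

The infinite-width kernel is $K=K^L$, where $K^0(x,y)=x\cdot y$ and

$$K^\ell(x,y)=\mathbb E[\tanh\psi(x)\tanh\psi(y)],\qquad\psi\sim\mathcal{GP}(0,1+K^{\ell-1}).$$

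Let $K_A$ be its matrix on the anchors and let $k_x=K(A,x)$. Kernel ridge regression with penalty $\tau\ge0$ predicts $\omega_\tau(x)\cdot z$ from anchor values $z$, where

$$\omega_\tau(x):=(K_A+\tau I)^{-1}k_x,\qquad\mathcal L_\tau(x):=|\omega_\tau(x)|.\tag{2}$$

Thus $\mathcal L_\tau(x)$ measures how strongly the prediction at $x$ amplifies the anchor values.

### 2.3 A product approximation of the lift

Let $L=1$. A neuron is a pair $(v,\theta)$ with $\theta=(u,c)$, feature $\phi_\theta(x)=\tanh(u\cdot x+c)$, and standard Gaussian law $P$. For $\eta\in\mathbb R^M$, define

$$\eta[\theta]:=\eta\cdot\phi_\theta(A),\qquad Z(\eta):=\mathbb E_Pe^{\eta[\theta]^2/2},\qquad Q_\eta(dv,d\theta):=\frac{e^{v\eta[\theta]}}{Z(\eta)}P(dv,d\theta).$$

The density of $Q_\eta^{\otimes W}$ with respect to $p_0$ is a function of $T$, so the two laws have the same conditionals given $T$. Let $\eta_z$ maximize the strictly concave function $W^{-1/2}\eta\cdot z-\log Z(\eta)$. The mean network under $Q_{\eta_z}^{\otimes W}$ is

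$$\mu_z(x):=\sqrt W\,\mathbb E_{Q_{\eta_z}}[v\phi_\theta(x)],\tag{3}$$

and the first-order condition is $\mu_z(A)=z$.

**Proposition 1 (Product approximation).** *Let $L=1$ and $W\ge2M$, and suppose Assumption 1 holds. There is a centered ball $\mathcal Z$ of radius $M^C$, with $\gamma(\mathcal Z)\ge1-1/(4M)$, on which $|\eta_z|\le M^C$. For every $x\in\mathbb R^d$,*

$$\pi\big(T\in\mathcal Z,\ |f_w(x)-\mu_T(x)|>M^C\big)\le\frac1{4M}.$$

The error bound does not depend on the width or on the condition number of $K_A$.

## 3 Theoretical Analysis

We first compare the lift with ridge regression (Section 3.1). We then study recovery of the GP (Section 3.2), the width at which it fails (Section 3.3), and inputs outside the grid (Section 3.4).

### 3.1 Finite width as a ridge penalty

**Theorem 1 (Ridge law).** *Let $L=1$ and $W\ge2M$, and suppose Assumption 1 holds. Set $\tau=W^{-1/2}$. For every $x\in\mathbb R^d$, with $\pi$-probability at least $1-1/M$,*

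$$M^{-C}\mathcal L_\tau(x)-M^C\ \le\ |f_w(x)|\ \le\ M^C\big(1+\mathcal L_\tau(x)\big).\tag{4}$$

The network still interpolates $z$ exactly, and the model contains no observation noise. The penalty arises from the change in the law of the hidden weights. Since (4) is two-sided, it reduces questions about large outputs of the lift to questions about a deterministic kernel.

### 3.2 Recovering the GP

Let $x^\star=(h/2,0,\dots,0)$, the midpoint of the first grid edge.

**Proposition 2 (Divergence at infinite width).** *In the grid setting, let $L\ge1$ and $\alpha>0$. For fixed $m$, the law of $f_w(x^\star)$ under $\pi$ converges to a Gaussian as $W\to\infty$. For large $m$, its variance is at least $\exp(cm^{2/3})$.*

Finite networks avoid this divergence over a wide range of widths. Define

$$\chi:=\frac{(\log W)^{5/2}}m,\qquad\Lambda:=\begin{cases}1,&L=1,\\(\log W)^C,&L\ge2.\end{cases}$$

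**Theorem 2 (Uniform recovery at finite width).** *In the grid setting, let $L\ge1$, $\alpha>(d+1)/2$, and $0<\kappa<\min\{1,\alpha-(d+1)/2\}$. There is a constant $C$ such that, if $W\ge M^C$, then with high probability*

$$\sup_{x\in\mathcal X}|f_w(x)-F(x)|\le C\Lambda\,m^{-\kappa}e^{C\chi}.\tag{5}$$

*In particular, the lift converges weakly to the GP on $C(\mathcal X)$ whenever $M^C\le W\le\exp(m^c)$.*

Weak convergence passes to posteriors. Fix a dataset with inputs in $\mathcal X$ and a positive, bounded, continuous likelihood. Whenever the right side of (5) tends to zero, Bayes' formula shows that the BNN evidence and posterior converge to those of the GP.

### 3.3 The critical width

For one hidden layer, the exponent $\chi$ in (5) has the correct order.

**Theorem 3 (Width threshold).** *In the grid setting, let $L=1$. There are constants $c,C$ for which the following hold.*

*(i) If $\alpha>(d+1)/2$, $W\ge M^C$, and $\log W\le c(m\log m)^{2/5}$, then $\sup_{\mathcal X}|f_w-F|\to0$ in probability.*

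*(ii) If $\alpha>0$ and $\log W\ge C(m\log m)^{2/5}$, then with high probability*

$$|f_w(x^\star)|\ge\exp\big(c\min\{\chi,m^{2/3}\}\big).$$

*(iii) If $\alpha>(d+1)/2$ and $C(m\log m)^{2/5}\le\log W\le m^{2/3}$, then with high probability $c\chi\le\log\sup_{\mathcal X}|f_w|\le C\chi$.*

The exponent has a simple origin. All $W$ neurons of a typical base network are holomorphic in a strip of width about $(\log W)^{-1/2}$. On an interval of that length, they behave like polynomials of degree $k\asymp\log W$. A polynomial of degree $k$ that is bounded at $n$ equispaced points can reach $\exp(ck^2/n)$ between them, and here $k^2/n\asymp\chi$.

### 3.4 Extrapolation and bounded reweighting

Outside the grid, large outputs appear already at polynomial widths.

**Theorem 4 (Extrapolation and matching cost).** *In the grid setting, let $L=1$, $\alpha>0$, and $0<\varepsilon<1/8$. There are constants $c_\varepsilon,C_\varepsilon$ such that the following hold for large $m$ if $M^{C_\varepsilon}\le W\le\exp(c_\varepsilon m^{2/3})$.*

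*(i) There is a deterministic $x$ within distance $C_\varepsilon(\log W)^{-1/2}$ of $\mathcal X$ such that, with high probability,*

$$W^{1/4-\varepsilon}\le|f_w(x)|\le W^{1/4+\varepsilon}.$$

*(ii) The matching cost satisfies $W^{1/2-3\varepsilon}\le\mathrm{KL}(\gamma\|\nu_0)\le W^{1/2+\varepsilon}$.*

*(iii) If a reweighted anchor law $\nu$ satisfies $\log(d\nu/d\nu_0)\le W^{1/2-3\varepsilon}$, then $\mathrm{TV}(\nu,\gamma)\to1$.*

Both the base network and the GP have bounded variance at $x$, so the large outputs are created by the lift. For $\alpha>(d+1)/2$ and large polynomial widths, Theorems 2 and 4 apply together. The evidence of a fixed dataset then stays bounded away from zero, so (i) also holds under the posterior. The same posterior converges to the GP posterior on $\mathcal X$ and diverges immediately outside it.

## 4 Related Work

**Functional priors and wide networks.** The lift and its bounded version are due to Anonymous (2027), whose analysis concerns a fixed anchor set. Gaussian limits of BNN posteriors and finite-width corrections are known for fixed inputs (Hron et al., 2020; Trevisan, 2023; Nica & Ortmann, 2026). Theorem 2 and Proposition 2 show that the Gaussian limit can be qualitatively wrong for noiseless conditioning at superpolynomial widths. Hanin & Zlokapa (2023) analyze noiseless conditioning at finite width for deep linear networks.

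**Feature learning and implicit regularization.** Section 2.3 adapts Gibbs conditioning (Csiszár, 1984). Naveh & Ringel (2021) use a saddle-point theory to express finite-width predictions as GP regression on shifted targets, an idea related to our identity (10). Large-deviation and condensation descriptions appear in Papagiannouli et al. (2026) and arXiv:2612.35680. Jacot et al. (2020) identify an effective ridge for frozen random features. The ridge in Theorem 1 instead comes from adaptation of the hidden weights.

**Stability of approximation.** Our grid estimates build on the polynomial growth law of Coppersmith & Rivlin (1992) and on the accuracy–stability argument of Platte et al. (2011). Demanet & Townsend (2019) study related extrapolation problems. Our upper bounds also use Monte Carlo approximation (Barron, 1993), Radon representations (Ongie et al., 2020; Mao et al., 2024), and linearization of wide networks (Liu et al., 2020). We prove the versions that we need.

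## 5 Conclusion

For tanh networks of any depth and sufficiently smooth Matérn targets, matching on a fine grid recovers the GP over a wide range of finite widths, although it fails at infinite width. With one hidden layer, a ridge penalty $W^{-1/2}$ governs the size of the outputs. It determines the critical width and the growth outside the grid. Our finite-width lower bounds are restricted to one hidden layer. We have not optimized the polynomial width requirement or proved recovery for $\alpha\le(d+1)/2$.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves all results.

## A THEORETICAL DETAILS AND PROOFS

Appendices A.1 and A.2 prove the ridge law. Appendix A.3 proves recovery, and Appendices A.4 and A.5 estimate the ridge weights inside and outside the grid.

### A.1 Preliminaries

Write $\|g\|_K$ for the RKHS norm. For $\omega\in\mathbb R^M$, let $E_K(x,\omega)$ be the dual norm of the functional $g\mapsto g(x)-\omega\cdot g(A)$. The ridge weights attain the minimum in

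$$S_\tau(x)^2:=\min_\omega\big\{E_K(x,\omega)^2+\tau|\omega|^2\big\}\le K(x,x)\le1.$$

Consequently,

$$\mathcal L_\tau(x)\le\tau^{-1/2},\qquad|g(x)|\le S_\tau(x)\|g\|_K+\mathcal L_\tau(x)\,|g(A)|.\tag{6}$$

For $\tau>0$, Hilbert space duality gives

$$S_\tau(x)=\sup\big\{g(x):\|g\|_K^2+\tau^{-1}|g(A)|^2\le1\big\}.\tag{7}$$

Given the hidden weights, $f_w$ is a GP under $p_0$, with kernel $\widehat K(x,y)=\phi^L(x)\cdot\phi^L(y)/W$. Its diagonal is at most one, so $\det\widehat K_A\le1$. The kernel recursion is Lipschitz in the covariance entries, because tanh and its first two derivatives are bounded. Induction over layers therefore gives

$$\mathbb E_{p_0}|\widehat K(x,y)-K(x,y)|\le CW^{-1/2}.\tag{8}$$

Let $q_\ell(x)=1+K^{\ell-1}(x,x)$ and $D_\ell(x)=\mathbb E\tanh'(\sqrt{q_\ell(x)}\,\xi)$, where $\xi\sim\mathcal N(0,1)$. On the unit ball, $c\le D_\ell\le1$. Gaussian integration by parts shows that $\tanh\psi(x)-D_\ell(x)\psi(x)$ is uncorrelated with the process $\psi$. Hence $K^\ell\succeq D_\ell K^{\ell-1}D_\ell$ as kernels, and

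$$\|D_2\cdots D_L\,g\|_K\le\|g\|_{K^1}.\tag{9}$$

**Lemma A1 (Step neurons).** *For $M^{-b}$-separated points $a_1,\dots,a_M$ in the unit ball, there are $\theta_i^*=(u_i,c_i)$, $i\le M$, with $|\theta_i^*|\le M^C$ and the following property. Whenever $|e_{ij}|\le1$, the matrix $\big(\tanh(u_i\cdot a_j+c_i+e_{ij})\big)_{ij}$ has least singular value at least $1/2$.*

*Proof.* A union bound over a random direction gives a direction in which the projected points are $M^{-C}$-separated. Order the points accordingly. Choose steep affine functions that change sign just before each point, so that every matrix entry is within $1/(2M)$ of its sign.

The sign matrix $\Sigma$ has entries $1$ for $j\ge i$ and $-1$ otherwise. If $y=\Sigma\eta$, then $2\eta_i=y_i-y_{i+1}$ for $i<M$ and $2\eta_M=y_M+y_1$. Thus $\|\Sigma^{-1}\|\le1$, while the perturbation has norm at most $1/2$. □

Let $B_i$ be the ball of radius $1/2$ around $\theta_i^*$. Then $P(B_i)\ge e^{-M^C}$. For every $\eta$, there is an $i$ such that $|\eta[\theta]|\ge|\eta|/(2\sqrt M)$ throughout $B_i$. Otherwise, choosing a violating point in each ball would contradict the lemma. It follows that

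$$K_A^1\succeq e^{-M^C}I,\qquad\log Z(\eta)\ge\frac{|\eta|^2}{8M}-M^C.$$

The kernel inequality above then shows that $K$ is strictly positive definite at every depth.

### A.2 The product approximation and the ridge law

*Proof of Proposition 1.* The ball $\mathcal Z$ exists by Markov's inequality. The objective defining $\eta_z$ vanishes at zero. The lower bound on $\log Z$ therefore shows that its maximizer exists and satisfies $|\eta_z|\le M^C$ on $\mathcal Z$. Hence $1\le Z(\eta_z)\le e^{M^C}$.

Fix $z_0\in\mathcal Z$, and write $\eta=\eta_{z_0}$, $Q=Q_\eta$, and $\phi_j=\phi_{\theta_j}(A)$. Under $Q$, the conditional law of $v$ is $\mathcal N(\eta[\theta],1)$. Under $Q^{\otimes W}$ and given the hidden weights, $T$ is therefore Gaussian with covariance $\widehat K_A$ and mean $\bar z$, where

$$\bar z-z_0=W^{-1/2}\sum_{j=1}^W\big(\eta[\theta_j]\phi_j-W^{-1/2}z_0\big).$$

The summands are independent and centered.

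*A density lower bound.* Put

$$K_Q=\mathbb E_Q[\phi_1\phi_1^\top]\succeq K_A/Z\succeq e^{-M^C}I,\qquad H=K_Q+\frac{32M^2}WI.$$

Let $K'$ be the average of $\phi_j\phi_j^\top$ over $j>M$. Since $\phi_j^\top H^{-1}\phi_j$ is at most $W/(32M)$ and has mean at most $M$,

$$\mathbb E\big\|H^{-1/2}(K'-K_Q)H^{-1/2}\big\|_F^2\le\frac2W\cdot\frac W{32M}\cdot M=\frac1{16}.$$

Thus $K'+(32M^2/W)I\succeq H/2$ with probability at least $3/4$. The contribution of $j>M$ to $H^{-1/2}(\bar z-z_0)$ has second moment at most $M\|\eta\|_1^2$. Its norm is therefore at most $M^C$ with probability at least $3/4$. The contribution of $j\le M$ always has norm at most $M^C$, because $H\succeq I/W$.

Independently of these two events, $\theta_i\in B_i$ for all $i\le M$ with probability at least $e^{-M^C}$. On the intersection of all three events,

$$\widehat K_A\succeq\frac{K'}2+\frac I{4W}\succeq\frac H{256M^2},\qquad|H^{-1/2}(\bar z-z_0)|\le M^C.$$

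Since $\det\widehat K_A\le1$ and $H\succeq e^{-M^C}I$, the density $\nu_Q$ of $T$ is at least $e^{-M^C}$ on a ball of radius $e^{-M^C}$ around $z_0$.

*Transfer to the lift.* Define the kernel $\mathcal C(x,y)=\operatorname{Cov}_Q(v\phi_\theta(x),v\phi_\theta(y))$. The Hessian of $\log Z$ is $\mathcal C_A\succeq K_Q$. By the inverse function theorem, the gradient of $z\mapsto\mu_z(x)$ at $z_0$ is $\mathcal C_A^{-1}\mathcal C(A,x)$. Its norm is at most $e^{M^C}$.

We can consequently partition $\mathcal Z$ into at most $e^{M^C}$ cells, each with a reference point $z_0$, such that on each cell

$$\nu_Q(z)\ge e^{-M^C},\qquad|\mu_z(x)-\mu_{z_0}(x)|\le1.$$

Because $Q^{\otimes W}$ and $p_0$ have the same conditionals, $d\pi/dQ^{\otimes W}=\gamma(T)/\nu_Q(T)$. This ratio is at most $e^{M^C}$ when $T$ lies in the cell. Conditional Gaussianity and Hoeffding's lemma give

$$Q^{\otimes W}\big(|f_w(x)-\mu_{z_0}(x)|>s\big)\le2\exp\Big(-\frac{s^2}{2(1+\|\eta\|_1^2)}\Big).$$

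Take $s$ to be a sufficiently large power of $M$ and sum over the cells. □

The lower bound in Theorem 1 needs a direction along which $\mu_z(x)$ increases throughout $\mathcal Z$. The next lemma supplies one.

**Lemma A2 (A common direction of increase).** *Let $N$ be a positive semidefinite kernel with $\|N_A\|\le\tau'$ and $N(x,x)\le\tau'$. Set $n_x=N(A,x)$, $\omega=\omega_{\tau'}(x)$, and $\widetilde\omega=(K_A+N_A)^{-1}(k_x+n_x)$. Then $\widetilde\omega\cdot\omega\ge(|\omega|^2-1)/2$.*

*Proof.* We have

$$\widetilde\omega-\omega=(K_A+N_A)^{-1}(\tau'\omega+n_x-N_A\omega).$$

Let $y=(K_A+N_A)^{-1}\omega$ and $X=(y\cdot\omega)^{1/2}$, so that $y^\top N_Ay\le X^2$. Cauchy–Schwarz for the kernel $N$ gives $|y\cdot(n_x-N_A\omega)|\le X\sqrt{\tau'}(1+|\omega|)$. Therefore

$$(\widetilde\omega-\omega)\cdot\omega\ge\tau'X^2-X\sqrt{\tau'}(1+|\omega|)\ge-\frac{(1+|\omega|)^2}4\ge-\frac{1+|\omega|^2}2.\qquad□$$

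*Proof of Theorem 1.* By Proposition 1, it suffices to bound $\mu_z(x)$ for $z\in\mathcal Z$. Write $\eta=\eta_z$, $Q=Q_\eta$, and $Y=\eta[\theta]$. The first-order condition gives

$$\mathbb E_QY^2=W^{-1/2}\eta\cdot z\le M^C\tau.$$

*Upper bound.* Integrating out $v$ in (3) gives $\mu_z(x)=\sqrt W\,k_x\cdot\eta/Z+r(x)$, where

$$r(x)=\sqrt W\,\mathbb E_Q\big[Y(1-e^{-Y^2/2})\phi_\theta(x)\big].$$

Since $1-e^{-Y^2/2}\le|Y|$, we have $\sup|r|\le M^C$. Evaluating at the anchors gives $(K_A+\tau I)\sqrt W\eta/Z=z-r(A)+\eta/Z$. Hence

$$\mu_z(x)=\omega_\tau(x)\cdot\big(z-r(A)+\eta/Z\big)+r(x),\tag{10}$$

which proves the upper bound.

*Lower bound.* If $W\le M^C$, the claim is trivial by (6). We may therefore assume $\log Z\le W^{-1/2}\eta\cdot z\le1$ throughout $\mathcal Z$. The law of total covariance gives $Z\mathcal C=K+N$, where

$$N(x,y)=\mathbb E_P\big[(e^{Y^2/2}-1)\phi_\theta(x)\phi_\theta(y)\big]+Z\operatorname{Cov}_Q\big(Y\phi_\theta(x),Y\phi_\theta(y)\big).$$

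This kernel is positive semidefinite, and its diagonal is at most $2Z\,\mathbb E_QY^2\le M^C\tau$. Lemma A2 thus applies with a single $\tau'=M^C\tau$ for all $z\in\mathcal Z$, and $\nabla_z\mu_z(x)=\widetilde\omega$.

Diagonalizing $K_A$ shows that $\omega=\omega_{\tau'}(x)$ satisfies $|\omega|\ge(\tau/\tau')\mathcal L_\tau(x)$. If $|\omega|<2$, the claim is again trivial. Otherwise, $\mu_z(x)$ has derivative at least $3|\omega|/8$ in the fixed direction $\omega/|\omega|$, throughout $\mathcal Z$.

On each line in this direction, the set $\{z\in\mathcal Z:|\mu_z(x)|\le s\}$ has length at most $6s/|\omega|$. The conditional density of $\gamma$ on the line is at most $M^{b/2}$. For $s=M^{-C}|\omega|$, this set has $\gamma$-probability at most $1/(4M)$. Together with Proposition 1, this proves (4). □

### A.3 Recovery at finite width

We show that the network is a holomorphic function plus a Lipschitz remainder, except on an event too rare for the lift to select. The anchors then control the holomorphic part. Let $\mathcal X_\rho$ be the $\rho$-neighborhood of $\mathcal X$ in $\mathbb C^d$. The exponent in $\Lambda$ may increase between occurrences.

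**Lemma A3 (Typical networks).** *Let $\beta^\ell=\partial f_w/\partial\phi^\ell$ and $\rho=c/\sqrt{\log W}$. With $p_0$-probability tending to one as $W\to\infty$, all weight matrices and $v$ have norm at most $3\sqrt W$, all preactivations are holomorphic on $\mathcal X_\rho$, and on that set*

$$|\operatorname{Im}\psi_j^\ell|\le\pi/4,\qquad|\nabla\psi_j^\ell|\le C\sqrt{\log W},\qquad|\beta_j^\ell|\le C\sqrt{(\log W)/W}.$$

*Proof.* The norm bounds are standard. When $|\operatorname{Im}\zeta|\le\pi/4$, we have $|\tanh\zeta|\le1$ and $|\tanh'\zeta|\le2$. The first-layer bounds follow from $\max_j|U_j|\le C\sqrt{\log W}$.

Suppose the preactivation bounds hold through layer $\ell$. By the chain rule, $W^{-1/2}\phi^\ell$ has derivative of norm at most $C$. Given these layers, $\nabla\psi_j^{\ell+1}(\zeta)$ is therefore centered Gaussian with variance at most $C$. Take a union bound over $j$ and a $W^{-1}$-net of $\mathcal X_{\rho/2}$. Cauchy's estimate bounds second derivatives there by $C\sqrt W\rho^{-2}$, which extends the gradient bound from the net. Preactivations are real on $\mathcal X$, so decreasing $c$ gives the bound on their imaginary parts.

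Finally, $\beta^\ell=W^{-1/2}J^\top v$, where $J=\partial\phi^L/\partial\phi^\ell$ is independent of $v$ and has norm at most $C$. The same net argument applies. □

**Lemma A4 (Decomposition).** *Let $W$ be large and $1\le D\le W/2$. Outside an event of $p_0$-probability at most $4e^{-D}$, we have $f_w=g+r$ on $\mathcal X$. Here $g$ is real on $\mathcal X$, holomorphic and bounded by $W$ on $\mathcal X_\rho$, and $\operatorname{Lip}(r)\le C\Lambda D/\sqrt W$.*

*Proof.* For $L=1$, let $r$ collect the neurons with $|\theta_j|^2>C\log W$. Let $X$ be the sum of $v_j^2+|\theta_j|^2$ over them. For large $C$, we have $\mathbb Ee^{X/4}\le(1+1/W)^W\le e$. Outside the allowed probability, $X\le4D$ and $|v|\le W$. Then $\operatorname{Lip}(r)\le X/(2\sqrt W)$, and $|g|\le|v|$ on $\mathcal X_\rho$.

For $L\ge2$, use Gaussian isoperimetry. Outside probability $e^{-D}$, we can write $w=w_0+\Delta$, where $w_0$ satisfies Lemma A3 and $|\Delta|^2\le2D$. Set $g=f_{w_0}+\nabla_wf_{w_0}\cdot\Delta$. This function is holomorphic and bounded by $C\sqrt W$ on $\mathcal X_\rho$.

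A subscript $0$ denotes evaluation at $w_0$. Put

$$\delta^\ell=\psi^\ell-\psi_0^\ell,\qquad e^\ell=\phi^\ell-\phi_0^\ell,\qquad s^\ell=e^\ell-\tanh'(\psi_0^\ell)\delta^\ell,$$

with coordinatewise products. Treating $f_w$ as $\psi^{L+1}$, we have

$$\delta^{\ell+1}=W^{-1/2}\big(V_0^{\ell+1}e^\ell+\Delta V^{\ell+1}\phi_0^\ell+\Delta V^{\ell+1}e^\ell\big)+\Delta c^{\ell+1}.$$

Let $\partial$ be any input derivative. On $\mathcal X$,

$$|e_j|\le|\delta_j|,\qquad|\partial e_j|\le|\partial\delta_j|+C|\delta_j||\partial\psi_{0,j}|,$$

$$|s_j|\le\delta_j^2,\qquad|\partial s_j|\le C\delta_j^2|\partial\psi_{0,j}|+C|\delta_j||\partial\delta_j|.$$

Induction bounds the Euclidean norms of $\delta^\ell$, $e^\ell$, and their derivatives by $\Lambda|\Delta|$. Thus $\|s^\ell\|_1+\|\partial s^\ell\|_1\le\Lambda|\Delta|^2$. Unrolling the recursion gives

$$r=\sum_{\ell=1}^L\Big(\beta_0^\ell\cdot s^\ell+W^{-1/2}\Big(\frac{\partial f}{\partial\psi^{\ell+1}}\Big)_0\cdot\Delta V^{\ell+1}e^\ell\Big).$$

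By Lemma A3 and Cauchy's estimate, the coordinates of $\beta_0^\ell$ and $\partial\beta_0^\ell$ are at most $\Lambda/\sqrt W$. Likewise, $(\partial f/\partial\psi^{\ell+1})_0$ and its input derivatives have norm at most $\Lambda$. Hence $|\partial r|\le\Lambda|\Delta|^2/\sqrt W$. □

**Lemma A5 (Cost of smooth anchor values).** *In the grid setting, fix $s>(d+3)/2$. Suppose $z=G(A)$ and $\|G\|_{H^s(\mathbb R^d)}\le B$, where $1\le B\le M$. If $W\ge M^C$, then $\nu_0(z)\ge\exp(-C\Lambda B\sqrt W)$.*

*Proof.* Suppose that on an event $\mathcal E$ of hidden weights, some output vector with $|v|^2\le D$ gives $T=z$. Then $z^\top\widehat K_A^{-1}z\le D$ on $\mathcal E$, so

$$\nu_0(z)\ge p_0(\mathcal E)(2\pi)^{-M/2}e^{-D/2}.\tag{11}$$

We construct such an event.

*Integral representation.* Multiplying by a cutoff, assume that $G$ is supported in a fixed ball. Put $\epsilon=s-(d+3)/2$. Take a smooth radial dyadic partition of unity $(\varphi_\lambda)_{\lambda=1,2,4,\dots}$ in frequency, and let $G_\lambda$ be the corresponding pieces of $G$. Fourier inversion in polar coordinates gives

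$$G_\lambda(x)=\mathbb E_e\,G_{\lambda,e}(e\cdot x),\qquad\widehat G_{\lambda,e}(r)=c_d|r|^{d-1}\varphi_\lambda(r)\widehat G(re),$$

where $e$ is uniform on the sphere. For $u\in[\lambda,\lambda+1]$, define $\varrho=\varrho_{\lambda,e,u}$ by

$$\widehat\varrho(r)=\frac{iu}\pi\sinh\Big(\frac{\pi r}{2u}\Big)\widehat G_{\lambda,e}(r).$$

By Plancherel's theorem,

$$\mathbb E_e\int\varrho(y)^2(1+y^2)^2dy\le C\,\mathbb E_e\|\widehat\varrho\|_{H^2}^2\le CB^2\lambda^{d+1-2s}=CB^2\lambda^{-2-2\epsilon}.\tag{12}$$

Indeed, the factor multiplying $\widehat G(re)$ and its first two weak derivatives are $O(\lambda^d)$. On $|r|\asymp\lambda\ge2$, the first two derivatives of $\widehat G$, and $\widehat G$ itself, have averaged squared integral $O(B^2\lambda^{1-d-2s})$. For $\lambda=1$, they are bounded by $CB$.

We have $G_{\lambda,e}(x)=\int\varrho(y)\tanh(u(x-y))\,dy$. Both sides vanish at infinity. Their derivatives agree because $u\operatorname{sech}^2(ux)$ has Fourier transform $(\pi r/u)/\sinh(\pi r/(2u))$.

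*Sampling.* For each dyadic $\lambda\le W^{1/8}$, draw $N_\lambda=\lceil B\sqrt W\lambda^{-2-\epsilon}\rceil$ independent neurons $\theta=(ue,-uy)$. Here $e$ and $u$ are uniform, and $y$ has density $q(y)\propto(1+y^2)^{-2}$. Give each neuron the output weight $\sqrt W\varrho(y)/(N_\lambda q(y))$.

The law of $\theta$ has bounded density and second moment $O(\lambda^2)$. Its KL divergence from the standard Gaussian is therefore $O(\lambda^2)$. Summing over $\lambda$ and using (12), each of the following is $O(B\sqrt W)$: the number of neurons, their total KL divergence, $\mathbb E\sum|\theta_j|^2$, and $\mathbb E\sum v_j^2$.

At each anchor, the sampling variance is $O(B/\sqrt W)$. The omitted frequencies contribute $O(BW^{-1/8})$, by Sobolev embedding. Markov's inequality shows that, with probability at least $1/2$,

$$\sum_j(v_j^2+|\theta_j|^2)\le CB\sqrt W,\qquad\Big|z-W^{-1/2}\sum_jv_j\phi_{\theta_j}(A)\Big|\le CM^2W^{-1/8}.\tag{13}$$

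*One hidden layer.* By data processing for KL divergence, the first neurons admit output weights satisfying (13) with $p_0$-probability at least $e^{-CB\sqrt W}$. Require also that $n=\lceil W^{3/8}\rceil$ further neurons lie in each $B_i$. This has probability at least $e^{-nM^C}$.

By Lemma A1, these neurons correct any anchor error $z'$ with squared output norm at most $4W|z'|^2/n$. Both additional costs are at most $\sqrt W$ when $W\ge M^C$. Now apply (11).

*Several hidden layers.* We first show that the earlier layers provide smooth coordinates. Let $\iota(x)=D_1(x)\cdots D_{L-1}(x)\,x$. For $r=|x|\le1$,

$$\frac{d\log q_1}{d\log r}\in[0,1],\qquad\frac{d\log q_{\ell+1}}{d\log q_\ell}\in\Big[0,\frac12\Big],\qquad\frac{d\log D_\ell}{d\log q_\ell}\ge-\frac12.$$

The second bound follows from $0\le y\tanh y\tanh'y\le\tanh^2y\le1$. The third holds because $\sqrt{q_\ell}D_\ell=\mathbb E[\xi\tanh(\sqrt{q_\ell}\xi)]$ increases with $q_\ell$. Thus $d\log|\iota|/d\log r\ge2^{1-L}$, and $\iota$ is a diffeomorphism near the closed unit ball.

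Fix a realization of (13) for the points $\iota(A)$ and a cutoff of $G\circ\iota^{-1}$. Add $n$ copies of each step neuron for $\iota(A)$.

Write $\bar\phi^\ell=\phi^\ell/\sqrt W$, and define $o_i^1=Ue_i/\sqrt W$ and $o_i^{\ell+1}=V^{\ell+1}o_i^\ell/\sqrt W$, where $e_i$ is a coordinate vector. Then $\mathbb E|o_i^\ell|^2=1$. Given the first $\ell$ layers, $o_i^{\ell+1}\cdot\bar\phi^{\ell+1}(x)$ has variance at most $|o_i^\ell|^2/W$. By Gaussian integration by parts, its mean is

$$\big(o_i^\ell\cdot\bar\phi^\ell(x)\big)\,\mathbb E_\xi\tanh'\Big(\sqrt{1+|\bar\phi^\ell(x)|^2}\,\xi\Big).$$

Induction and (8) give $\mathbb E|o_i^{L-1}\cdot\bar\phi^{L-1}(x)-\iota_i(x)|\le CW^{-1/2}$. With probability at least $1/2$, this error is at most $W^{-1/3}$ at all anchors, $|o_i^{L-1}|\le C$, and the first $L-1$ layers satisfy the preactivation bounds of Lemma A3. Condition on such layers.

Piecewise Taylor expansion of degree $C\log W$ places all vectors $\bar\phi^{L-1}(x)$, $x\in\mathcal X$, within $W^{-2}$ of a subspace of dimension at most $\Lambda$. Require a last-layer row to have norm at most $2\sqrt W$ off this subspace. Require its bias and its projection on the subspace to have norm at most $1/(3W)$. This has probability at least $e^{-\Lambda}$ and bounds the preactivation by $1/W$ on $\mathcal X$.

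For a standard Gaussian, translating a symmetric set by $y$ multiplies its probability by at least $e^{-|y|^2/2}$. Apply this with $y=(\sum_iu_io_i^{L-1},c)$ for each prescribed neuron $\theta=(u,c)$. With probability at least $e^{-C|\theta|^2-\Lambda}$, a last-layer preactivation is within $C(1+|u|)W^{-1/3}$ of $u\cdot\iota(a)+c$ at every anchor.

Each prescribed neuron has $|u|\le2W^{1/8}$, and $W^{-1/2}\sum|v_j|\le CB$ in (13). These errors therefore preserve (13) and the conclusion of Lemma A1. Multiplying the probabilities and applying (11) completes the proof. □

**Lemma A6 (Stability on the grid).** *Let $s\ge1$ and $0<\rho\le d^{-1/2}$. Suppose $g$ is holomorphic and bounded by $e^s$ on $\mathcal X_\rho$, and real at real points. Suppose also that, for some axis, every grid edge parallel to that axis contains a point where $|g|\le1$. Then, for $x\in\mathcal X$ and $0\le\sigma\le\rho/4$,*

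$$|g(x-\sigma e_1)|\le C\exp\big(Cs^2h/\rho+Cs\sqrt{\sigma/\rho}\big).$$

*Proof.* It suffices to treat one variable. The general case follows by applying that case along the given axis, then the other axes, and finally the first axis. We may assume that $sh/\rho$ is below a small constant, since otherwise the bound $e^s$ suffices.

Choose an interval $I$ of $n=\lfloor\rho/(4h)\rfloor$ cells containing $x$. The Taylor polynomial $p$ of degree $k=\lceil2s\rceil$ at its center is within $1$ of $g$ on the disc of radius $\rho/2$. Write $\|p\|=\max_I|p|$. Bernstein's growth inequality gives

$$|p(\zeta)|\le\|p\|\exp\Big(Ck\sqrt{\operatorname{dist}(\zeta,I)/(nh)}\Big),\qquad\zeta\in\mathbb C.\tag{14}$$

Let $J=\lceil C_1(1+k^2/n)\rceil$. By the smallness assumption, $2J\le n$. Any point of $I$ lies in a block of $2J$ cells in $I$. Interpolate $p$ at one point where $|p|\le2$ in every second cell of that block.

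These nodes are $h$-separated, so the absolute Lagrange weights sum to at most $(4J)^{J-1}/(J-1)!\le C^J$. Cauchy's estimate with radius $8Jh$, together with (14), bounds the interpolation remainder by

$$4^{-J}\exp\big(Ck\sqrt{J/n}\big)\|p\|\le\|p\|/2$$

for large $C_1$. Hence $\|p\|\le C^J$. A final application of (14) proves the claim. □

*Proof of Theorem 2.* Matérn paths are almost surely locally $C^{s_0}$ for every $s_0<\alpha$ (van der Vaart & van Zanten, 2011). In particular, $F$ is Lipschitz on $\mathcal X$.

Cut off $F$ outside a neighborhood of $\mathcal X$, and mollify it at scale $h$ with a kernel having sufficiently many vanishing moments. The anchor errors are $O(h^{s_0})$. Correct them with disjoint smooth bumps at scale $h$. For $s>s_0$, the resulting interpolant has $H^s$ norm $O(h^{s_0-s})$, with an almost surely finite constant. We can choose $s>(d+3)/2$ and $s_0<\alpha$ with $0<s-s_0<1-\kappa$.

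With high probability, Lemma A5 therefore applies with $B=m^{1-\kappa}$, and $\operatorname{Lip}(F)\le B$. Also $\sup\gamma\le e^{CM\log M}$. Thus $d\pi/dp_0\le e^{D_0}$ with high probability, where $D_0=C\Lambda B\sqrt W$.

Apply Lemma A4 with $D=2D_0$. Its exceptional event has $\pi$-probability at most $4e^{-D_0}+o(1)$. With high probability, therefore, $f_w=g+r$ with $\operatorname{Lip}(r)\le C\Lambda B$.

At the anchors, $g=F-r$. By the mean value theorem, every grid edge in direction $i$ contains a point where $|\partial_ig|\le C\Lambda B$. On $\mathcal X_{\rho/2}$, Cauchy's estimate gives $|\partial_ig|\le W^2$. Lemma A6, applied after normalization with $s=2\log W$, yields

$$\operatorname{Lip}(g)\le C\Lambda Be^{C\chi}.$$

Since $f_w-F$ vanishes on the grid, (5) follows. □

### A.4 Ridge weights inside the grid

The RKHS of $K^1$ consists of the functions $\mathbb E_P[\beta(\theta)\phi_\theta]$. Its norm is the least $L^2(P)$ norm of such a coefficient $\beta$. We first identify functions with small norm.

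**Lemma A7 (Inexpensive test functions).** *Let $s\ge1$ and $|x_0|\le1$. Suppose $G$ is entire, real on $\mathbb R$, and satisfies $|G(x+iy)|\le e^{C_0s-s^2x^2/2}$ for $|y|\le s^{-1/2}$. For every integer $r\ge1$ and $0<\delta<1$, there is a function $g$ with*

$$\|g\|_{K^1}\le C_re^{Cs}\delta^{-(d+1)/2},\qquad\sup_{|x|\le1}|g(x)-G(x_1-x_0)|\le e^{Cs}\big(C_r\delta^r+e^{-s^2/2}\big).$$

*The constant $C$ depends only on $C_0$ and $d$.*

*Proof.* Put $u=\pi\sqrt s/2$. Integrating $G(\zeta)\coth(u(\zeta-x))$ around the strip $|\operatorname{Im}\zeta|\le s^{-1/2}$ gives

$$G(x)=\frac u\pi\int\operatorname{Im}G(y+is^{-1/2})\tanh(u(x-y))\,dy.$$

Discarding $|y|>1$ costs at most $e^{Cs-s^2/2}$. After translation by $x_0$, what remains is a mixture of neurons with total variation at most $e^{Cs}$ and $|\theta|\le C\sqrt s$.

Convolve the mixing measure in $\theta$ with a smooth kernel of radius $\delta$ that reproduces polynomials of degree less than $r$. This changes the function by at most $C_re^{Cs}\delta^r$ on the unit ball. The resulting Lebesgue density has $L^2$ norm at most $C_re^{Cs}\delta^{-(d+1)/2}$. The Gaussian density is at least $e^{-Cs}$ on its support, which gives the norm bound. □

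**Lemma A8 (Runge amplification).** *In the grid setting, for every depth and $0\le\tau<1$,*

$$\log\big(1+\mathcal L_\tau(x^\star)\big)\ge c\min\Big\{\frac{\log^{5/2}(1/\tau)}m,\ m^{2/3}\Big\}-C\log M.$$

*Proof.* Let $k=\lfloor c\min\{\log(1/\tau),m^{2/3}\}\rfloor$. We may assume that $k^{5/2}/m$ is large, since otherwise the claim is trivial.

*Ridge regression is accurate.* Let $\omega$ be the Lagrange weights at $x^\star$ for the first $k$ anchors on the first axis. Then $\|\omega\|_1\le2^k$. Consider an auxiliary base network of width $\lceil e^{8k}\rceil$. On the event in Lemma A3, the interpolation error for each of its features is at most $(Ck^{3/2}h)^k\le e^{-k}$. Hence $E_{\widehat K}(x^\star,\omega)\le e^{-k}$.

By (8), $E_K(x^\star,\omega)^2$ and $E_{\widehat K}(x^\star,\omega)^2$ differ by at most $C4^ke^{-4k}$ with probability at least $3/4$. The two events intersect. Since also $\tau\le e^{-4k}$, we obtain $S_\tau(x^\star)\le Ce^{-k}$.

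*A test function.* Let $s=c'k$ and $J=\lfloor s^{5/2}/m\rfloor$, so that $1\le J\le s$. Define the entire function

$$R(j)=(2e)^{-J}\binom jJ\left(\frac{\sin\sqrt{18(j-J)/J}}{\sqrt{18(j-J)/J}}\right)^{2J}.$$

It vanishes at $0,\dots,J-1$. For integers $j\ge J$, the bound $\binom jJ\le(ej/J)^J$ gives $|R(j)|\le1$. Since $|\binom{1/2}J|\ge1/(4J^2)$ and $(\sinh(3)/3)^2>4e$,

$$|R(1/2)|\ge2^J/(4J^2).$$

For complex $j$, we have $|R(j)|\le\exp(CJ+C\sqrt{J|j|})$.

Set $G(\zeta)=R(\zeta/h)e^{-s^2\zeta^2}$. For $|y|\le s^{-1/2}$,

$$\log|G(x+iy)|\le Cs+Cs^{5/4}|x|^{1/2}-s^2x^2\le Cs-s^2x^2/2.$$

Apply Lemma A7 with $r=1$ and $\delta=e^{-Cs}$, followed by (9). This gives $g$ with

$$\|g\|_K\le e^{Cs},\qquad|g(A)|\le2\sqrt M,\qquad|g(x^\star)|\ge c2^J/J^2-1.$$

For small $c'$, we have $S_\tau(x^\star)\|g\|_K\le C$. Now (6) gives $2\sqrt M\,\mathcal L_\tau(x^\star)\ge c2^J/J^2-C$, which proves the claim. □

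*Proof of Proposition 2.* For fixed $m$, conditional Gaussianity and (8) show that the base law of $(T,f_w(x^\star))$ converges in total variation to a nondegenerate Gaussian. The conditional laws given $T=z$ then converge in total variation, in $\mathcal N(0,K_A)$-probability. By absolute continuity, they also converge in $\gamma$-probability.

The limit under $\pi$ is therefore $\omega_0(x^\star)\cdot F(A)$ plus an independent Gaussian. Its variance is at least $ch^{2\alpha}\mathcal L_0(x^\star)^2$. Apply Lemma A8 with $\tau=0$. □

*Proof of Theorem 3.* For (i), choose $c$ so small that $C\chi\le(\kappa/2)\log m$ in (5). For (ii), combine Theorem 1 with Lemma A8. The lower bound on $W$ absorbs all powers of $M$. Part (iii) follows from (ii), (5), and the almost sure boundedness of $F$ on $\mathcal X$. □

### A.5 Ridge weights outside the grid

*Proof of Theorem 4.* Put $t=(\log W)/4$, so that $\tau=e^{-2t}$. For sufficiently small constants $c_1,c_2$, set

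$$\sigma=c_1\varepsilon^2/\sqrt t,\qquad s=c_2\varepsilon t,\qquad j_*=\big\lceil\sqrt{2t}/(s\sigma)\big\rceil,\qquad y_j=-j\sigma e_1.$$

The integer $j_*$ does not depend on $t$. We claim that $\mathcal L_\tau(y_j)>e^{(1-3\varepsilon)t}$ for some $j\le j_*$. Suppose not. We will show that ridge regression then extrapolates more accurately than is possible. We may assume $\sqrt M\le e^{\varepsilon t}$.

*One extrapolation step.* Take $g=\mathbb E_P[\beta\phi_\theta]$ with $\|\beta\|_{L^2(P)}\le1$ and $|g(A)|\le e^{-t}$. Restrict the expectation to $|\theta|^2\le Ct$, and call the result $\widetilde g$. Then $\sup|g-\widetilde g|\le e^{-t}$. Moreover, $\widetilde g$ is holomorphic and bounded by one on $\mathcal X_\rho$ for $\rho=c/\sqrt t$.

Apply Lemma A6 to $e^t\widetilde g/2$. If $c_1$ and $c_\varepsilon$ are small, the translate $\bar g=\widetilde g(\cdot-\sigma e_1)$ satisfies

$$\max_A|\bar g|\le C\exp\big(-t+Ct^{5/2}/m+C\sqrt{c_1}\,\varepsilon t\big)\le e^{-(1-\varepsilon)t}.$$

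Translation replaces the bias $c$ by $c-\sigma u_1$. On $|\theta|^2\le Ct$, this changes the Gaussian density by a factor at most $e^{C\sigma t}$. Hence $\|\bar g\|_K\le e^{C\sqrt t}$.

Since $\bar g(y_j)=\widetilde g(y_{j+1})$, applying (6) to $\bar g$ and then using (7) gives

$$S_\tau(y_{j+1})\le e^{C\sqrt t}S_\tau(y_j)+2e^{-\varepsilon t}.$$

The point $y_0$ is an anchor, so $S_\tau(y_0)\le e^{-t}$. Iterating gives $S_\tau(y_{j_*})\le e^{-\varepsilon t/2}$ for large $t$.

*A function invisible to the anchors.* The function $\exp(-s^2(x_1+j_*\sigma)^2)$ equals one at $y_{j_*}$ and is at most $e^{-2t}$ on $\mathcal X$. Apply Lemma A7 with $\delta=e^{-3t/r}$ and a large fixed $r=r(\varepsilon)$. For small $c_2$, this approximates the function within $e^{-2t}$ by some $g$ with $\|g\|_K\le e^{\varepsilon t/4}$. Then (6) gives

$$1-e^{-2t}\le e^{-\varepsilon t/4}+2\sqrt M\,e^{-t},$$

which is false for large $t$. This proves the claim.

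We have found a point $x=y_j$ with $W^{1/4-3\varepsilon/4}\le\mathcal L_\tau(x)\le W^{1/4}$. Theorem 1 gives (i) when $C_\varepsilon$ is large.

*Matching cost.* Let $\mathcal E=\{|f_w(x)|\ge W^{1/4-\varepsilon}\}$. Then $\pi(\mathcal E)\to1$, whereas conditional Gaussianity gives

$$p_0(\mathcal E)\le2\exp(-W^{1/2-2\varepsilon}/2).$$

The lower bound in (ii) follows from

$$\mathrm{KL}(\gamma\|\nu_0)=\mathrm{KL}(\pi\|p_0)\ge\pi(\mathcal E)\log\frac1{p_0(\mathcal E)}-\log2.$$

For the upper bound, require $n=\lceil\sqrt W\rceil$ neurons to lie in each $B_i$. Lemma A1 and (11) give, for every $z$,

$$-\log\nu_0(z)\le nM^C+2W|z|^2/n+M.$$

Integrating against $\gamma$ gives $\mathrm{KL}(\gamma\|\nu_0)\le M^C\sqrt W\le W^{1/2+\varepsilon}$.

Finally, let $\pi_\nu=(d\nu/d\nu_0)(T)\,p_0$ for $\nu$ as in (iii). Then $\pi_\nu(\mathcal E)\le\exp(W^{1/2-3\varepsilon})\,p_0(\mathcal E)\to0$. Both $\pi_\nu$ and $\pi$ have densities with respect to $p_0$ that depend only on $T$. Therefore $\mathrm{TV}(\nu,\gamma)=\mathrm{TV}(\pi_\nu,\pi)\to1$. □
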